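# Min-closed constraint satisfaction problems are in NL or P-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the constraint satisfaction problem of every fixed finite min-closed language on a finite ordered domain is in NL or P-complete. The same holds for every finite core language with a semilattice polymorphism. The borderline is a condition on ternary polymorphisms that can be tested in polynomial time. On its easy side, infeasibility is definable in linear Datalog. This proves the linear Datalog conjecture of Larose and Tesson for these languages.

We give three applications: (1) combined with known results, each of these problems is first-order definable or complete for L, NL or P; (2) this classifies $H$-coloring for every fixed directed graph $H$ with an $\underline{X}$-numbering; (3) over a fixed domain, monotone oracle constraints that obey the condition can be tested for feasibility with a constant number of rounds of queries.

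*Keywords:* Constraint satisfaction; Min-closed constraint; Semilattice; Linear Datalog; Pathwidth duality; Space complexity; Graph homomorphism

## 1. Introduction

A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. An instance of CSP($\Gamma$) consists of

- a finite set $V$ of variables;
- a finite set of constraints "$(v_1,\dots,v_k)\in R$" with $v_1,\dots,v_k\in V$ and $R\in\Gamma$.

It is *feasible* if some map $V\to D$ satisfies all constraints. The language is fixed and is not part of the input.

An operation on $D$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise, it preserves every relation of $\Gamma$. It is *idempotent* if it maps $(x,\dots,x)$ to $x$. The language is a *core* if all its unary polymorphisms are bijective. A *semilattice operation* $\wedge$ is an idempotent, commutative and associative binary operation. It orders $D$ by $a\le c\iff a\wedge c=a$. If $\Gamma$ is preserved by the minimum of a total order, then $\Gamma$ is *min-closed*.

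Min-closed problems are polynomially solvable by a result of Jeavons and Cooper [15]. Woeginger [18] showed that one simple procedure, which raises violating variables one at a time, solves a large subclass of them. It covers directed reachability, which is NL-complete, as well as Horn satisfiability, which is P-complete. We determine for which languages such sequential propagation can be replaced by a constant number of reachability computations. The answer is the following condition.

> **(S)** For all $a<c$ in $D$ there is an idempotent ternary polymorphism $t$ with
> $$t(c,a,c)=t(c,c,a)=c\quad\text{and}\quad t(c,a,a)<c .$$

We say that $\Gamma$ has *bounded pathwidth duality* if every infeasible instance admits a homomorphism from an infeasible instance whose pathwidth is bounded by a constant. Dalmau [7] proved that this holds exactly when infeasibility is definable in linear Datalog, and that it puts CSP($\Gamma$) into NL.

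**Theorem 1.** *Let $\Gamma$ be a language with a semilattice polymorphism.*

(a) *If (S) holds, then $\Gamma$ has bounded pathwidth duality, and CSP($\Gamma$) is in NL.*

(b) *If $\Gamma$ is a core and (S) fails, then CSP($\Gamma$) is P-complete under logspace reductions.*

*Consequently, for every min-closed language $\Gamma$, core or not, CSP($\Gamma$) is in NL or P-complete.*

We now compare this with earlier work. Larose and Tesson [17] conjectured that a core language has bounded pathwidth duality unless it can simulate Horn satisfiability or linear equations over a finite field. The conjecture has remained open; see [3,9]. Our proof of part (b) constructs such a simulation of Horn satisfiability. Hence Theorem 1 proves the conjecture for all cores with a semilattice polymorphism.

The conjectured classification was known for two-element domains [1] and for list homomorphisms to undirected graphs [10]. Dalmau and Krokhin [8] proved bounded pathwidth duality for languages with a majority polymorphism. Barto, Kozik and Willard [2] extended this to *near-unanimity* polymorphisms, which have arity at least three and return $x$ whenever all arguments but one equal $x$. To our knowledge this is the strongest general result so far. Carvalho, Dalmau and Krokhin treated lattice operations [6] and gave particular families that have bounded pathwidth duality but no near-unanimity polymorphism [5]. The next example is of their layered kind.

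**Example 2.** Let $D=\{0,1,2,3\}$, and let $\Gamma$ consist of the four singletons and the min-closed relation
$$R=\big(\{0,1\}\times\{2,3\}\times\{2,3\}\big)\setminus\{(1,3,2)\}.$$
The constraints $R(g_i,x_{i-1},x_i)$ for $i=1,\dots,n$, with $x_0=3$ and $x_n=2$, express that not all $g_i$ equal 1. So $\Gamma$ has no near-unanimity polymorphism.

Nevertheless (S) holds. For the pair $0<1$, take $t=\min(x,\max(y,z))$ on $\{0,1\}^3$ and $t=x$ elsewhere. For $2<3$, take $t=\min(x,\max(y,z))$ on $\{2,3\}^3$ and $t=\min(x,y,z)$ elsewhere. For any other pair $a<c$, take $t=x$ except that $t(c,a,a)=a$.

Two ideas in our proof come from [8,2]: the induction on the size of the largest domain, and the use of a polymorphism to bound the number of leaves of a tree that matter. Example 2 shows that no such bound holds in general in our setting. We prove that a bound still holds for *one* suitably chosen pair of values. We then remove this pair from the whole instance at once, without creating new pairs, and repeat.

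The general conjecture remains open. In particular, our dichotomy does not cover languages solved by arc consistency whose core has no semilattice polymorphism.

*Organization of the paper:* Section 2 proves part (a) of Theorem 1, and Section 3 proves the rest. Sections 4–6 apply the results to deterministic logarithmic space, to graph homomorphisms, and to monotone constraints given by oracles.

## 2. Positive results

Throughout this section, $\mathcal C$ is a set of idempotent operations on $D$ that contains the projections and a semilattice operation $\wedge$, and that is closed under composition. We assume (S), with the operations $t$ taken from $\mathcal C$. Operations and the order act coordinatewise on tuples.

A relation is *closed* if all operations of $\mathcal C$ preserve it. Singletons are closed, and so are products, intersections and projections of closed relations. Every nonempty closed relation has a least element, denoted by $\min$.

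The induction needs more general objects than instances. A *system* $I$ consists of a finite set of variables, a closed *domain* $P_v\subseteq D$ for each variable $v$, and a possibly infinite set of constraints with closed relations. Arities are unrestricted, and a variable may occur several times in a constraint. A *solution* picks a value from each $P_v$ and satisfies all constraints.

A *tree* $T$ over $I$ consists of finitely many *nodes* and *links*. Each node is labeled by a variable, and labels may repeat. A link is a tuple of distinct nodes, together with a constraint of $I$ on their labels. The incidence graph of nodes and links must be a tree, and one node is the root. Each link *hangs from* its node closest to the root, and its other nodes are *children* of that node.

A solution of $T$ gives every node a value in the domain of its label, so that all links are satisfied. Nodes with equal labels may receive different values. The solutions of $T$ form a closed relation. We write $\operatorname{val}_I(T)$ for the set of their values at the root. To *attach* a tree at a node means to identify its root with that node.

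The *rank* (or Strahler number) of $T$ is the least $r$ for which the nodes can be numbered from $\{1,\dots,r\}$ so that

- no child has a larger number than its parent;
- every node shares its number with at most one of its children.

A system is *$k$-consistent* if every tree of rank at most $k$ over it has a solution.

**Theorem 3.** *There is a number $K$, depending only on $|D|$, such that every $K$-consistent system has a solution.*

We begin with some elementary facts about trees.

**Lemma 4.** *Let $T$ have rank at most $p$.*

(i) *After a change of the root, the rank is at most $p+1$.*

(ii) *After attaching any number of trees of rank at most $q$ at nodes of $T$, the rank is at most $p+q$.*

(iii) *Replace every link by a tree of rank at most $q$, identifying the nodes of the link with distinct nodes of that tree. The result has rank at most $p(q+2)$.*

**Proof.** For (i), give the number $p+1$ to the nodes on the path between the two roots. For (ii), add $q$ to the numbers in $T$ and keep the numbers of all new nodes.

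For (iii) we use induction on $p$. We may assume that the root has number $p$. The nodes with number $p$ then form a path from the root to some node $\nu$. Let $T_0$ consist of the root and of the replacements of all links that hang from this path.

By (i), each of these replacements has rank at most $q+1$ when rooted at the node from which its link hangs. Use these numberings in $T_0$, but give the number $q+2$ to the path in $T_0$ from the root to $\nu$. Thus $T_0$ has rank at most $q+2$. If $p=1$ we are done. Otherwise the whole result arises from $T_0$ by attaching trees of rank at most $(p-1)(q+2)$, and (ii) applies. □

A pair $(a,c)$ with $a<c$ is a *gap* of $I$ if there are a variable $v$ and a solvable tree $T$ with root label $v$ such that
$$a\in P_v\quad\text{and}\quad c=\min\operatorname{val}_I(T).$$
Let $G(I)\subseteq D^2$ be the set of gaps. It records only the values, not the variables at which they occur. Its size will be our measure of progress.

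**Lemma 5.** (i) *If $I$ has a solution, then there are solvable trees $T_v$ with root labels $v$ such that $v\mapsto\min\operatorname{val}_I(T_v)$ is a solution.*

(ii) *A 2-consistent system without gaps has a solution.*

**Proof.** This is the usual arc consistency argument [14,15].

For (i), let $Q_v$ be the intersection of the sets $\operatorname{val}_I(T)$ over all trees with root label $v$. It is nonempty because $I$ has a solution. Finitely many trees suffice for the intersection, and identifying their roots gives a tree $T_v$ with $\operatorname{val}_I(T_v)=Q_v$.

Consider a constraint $(v_1,\dots,v_k)\in R$. Take one link for it, attach the trees $T_{v_1},\dots,T_{v_k}$, and make the $i$th node the root. The definition of $Q_{v_i}$ gives a tuple in $R\cap(Q_{v_1}\times\dots\times Q_{v_k})$ with $i$th entry $\min Q_{v_i}$. The meet of these $k$ tuples is $(\min Q_{v_1},\dots,\min Q_{v_k})$, and it lies in $R$.

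For (ii), a tree with one link has rank at most 2 and is therefore solvable. As there are no gaps, its root can take the least element of its domain. Taking meets as before shows that $v\mapsto\min P_v$ is a solution. □

The next two lemmas contain all uses of (S). For tuples $\mathbf c,\mathbf a$ of equal length, let $\langle\mathbf c,\mathbf a\rangle$ be the set of all $s(\mathbf c,\mathbf a)$ with binary $s\in\mathcal C$.

**Lemma 6.** *For all tuples $\mathbf a<\mathbf c$ there is $t\in\mathcal C$ with $t(x,y,z)\le x$ for all $x,y,z$, and*
$$t(\mathbf c,\mathbf a,\mathbf c)=t(\mathbf c,\mathbf c,\mathbf a)=\mathbf c>t(\mathbf c,\mathbf a,\mathbf a).$$

**Proof.** Among the tuples $\mathbf b=s(\mathbf c,\mathbf a)<\mathbf c$, choose one for which $\langle\mathbf c,\mathbf b\rangle$ has minimum size. Fix a coordinate $i$ with $b_i<c_i$. Every $\mathbf b'<\mathbf c$ in $\langle\mathbf c,\mathbf b\rangle$ satisfies $\mathbf b\in\langle\mathbf c,\mathbf b'\rangle$ by minimality, and hence $b'_i\ne c_i$ by idempotence.

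Take $t'$ from (S) for the pair $b_i<c_i$, and replace it by $x\wedge t'(x,y,z)$. The tuples $t'(\mathbf c,\mathbf b,\mathbf c)$ and $t'(\mathbf c,\mathbf c,\mathbf b)$ lie in $\langle\mathbf c,\mathbf b\rangle$, are at most $\mathbf c$, and have $i$th entry $c_i$. So both equal $\mathbf c$. Moreover $t'(\mathbf c,\mathbf b,\mathbf b)<\mathbf c$. Put $t(x,y,z)=t'(x,s(x,y),s(x,z))$. □

Let $N_0=2^{|D|^2}$.

**Lemma 7.** *Let $I$ be a system with $G=G(I)\neq\emptyset$. There are a number $N\le N_0$, an operation $g\in\mathcal C$ of arity $N+1$, and a gap $(b^*,c^*)\in G$ such that*
$$g(c^*;\,b^*,\dots,b^*)=b^*, \tag{1}$$
$$g(c;\,c,\dots,c,a,c,\dots,c)=c \tag{2}$$
*for all $(a,c)\in G$ and all $N$ positions of $a$ after the semicolon.*

**Proof.** Call a binary $s\in\mathcal C$ *descending* if $s(x,y)\le x$ for all $x,y$. Let $\Delta=\{(c,c):c\in D\}$. Since domains are closed, each descending $s$ defines a map
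$$[s]:G\cup\Delta\to G\cup\Delta,\qquad (a,c)\mapsto(s(c,a),c),$$
which fixes $\Delta$ pointwise. Such a map is *nilpotent* if some power of it sends everything into $\Delta$. Call $s$ *weak* if $[h]\circ[s]$ is nilpotent for every descending $h$.

Let the tuples $\mathbf a,\mathbf c\in D^G$ list the first and the second entries of all gaps. We construct descending operations $s_0,s_1,\dots$ and write $\mathbf c_i=s_i(\mathbf c,\mathbf a)$. Start with $s_0(x,y)=x$.

As long as $\mathbf c_i\not\le\mathbf a$, apply Lemma 6 to $\mathbf c_i\wedge\mathbf a<\mathbf c_i$. With the resulting operation $t$, define
$$t_i(x,y,z)=t(w,\,w\wedge y,\,w\wedge z),\quad\text{where } w=s_i(x,y\wedge z),$$
and put $s_{i+1}(x,y)=t_i(x,y,y)$. Then $s_{i+1}$ is descending, and
$$t_i(\mathbf c,\mathbf a,\mathbf c)=t_i(\mathbf c,\mathbf c,\mathbf a)=\mathbf c_i>\mathbf c_{i+1}=t_i(\mathbf c,\mathbf a,\mathbf a). \tag{3}$$
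The sequence therefore stops at some $\mathbf c_m\le\mathbf a$.

The operation $s_0$ is weak. The operation $s_m$ is not, because $[s_m]$ maps $G$ into $G$ and $[\wedge]$ is the identity. Choose $i$ such that $s_i$ is weak and $s_{i+1}$ is not. Then for some descending $h$, the map $\varphi=[h]\circ[s_i]$ is nilpotent and $\psi=[h]\circ[s_{i+1}]$ is not. Put $u(x,y,z)=h(x,t_i(x,y,z))$. By (3) and idempotence, every $(a,c)\in G\cup\Delta$ satisfies
$$(u(c,a,c),c)=(u(c,c,a),c)=\varphi(a,c),\qquad (u(c,a,a),c)=\psi(a,c). \tag{4}$$

The map $\psi$ has a periodic point $(b^*,c^*)\in G$, of period at most $|G|$. Choose a multiple $n$ of this period with $|G|\le n\le2|G|$. Then $\psi^n$ fixes $(b^*,c^*)$, while $\varphi^n$ sends everything into $\Delta$. Define
$$g_0(x;z)=z,\qquad g_{l+1}(x;\mathbf z,\mathbf z')=u\big(x,\,g_l(x;\mathbf z),\,g_l(x;\mathbf z')\big),$$
where $\mathbf z$ and $\mathbf z'$ have length $2^l$. Take $g=g_n$ and $N=2^n\le N_0$. By (4), the left side of (1) is the first entry of $\psi^n(b^*,c^*)$, and the left side of (2) is the first entry of $\varphi^n(a,c)$. □

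We come to the main step.

**Lemma 8.** *Let $j,k,p\ge1$ and $q=k+N_0$. Assume that every $p$-consistent system whose domains all have fewer than $j$ elements has a solution.*

*Let $I$ be a $(p(q+2)+2)$-consistent system with $G(I)\ne\emptyset$ whose domains have at most $j$ elements. Then the domains of $I$ can be shrunk so that the resulting system $I'$ is $k$-consistent and $G(I')\subsetneq G(I)$.*

**Proof.** Call a variable $v$ *large* if $|P_v|=j$ and $\operatorname{val}_I(T)=P_v$ for every tree $T$ with one link and root label $v$. Call all other variables *small*. A node is large or small according to its label. For each small $v$, choose a tree $B_v$ with at most one link and root label $v$ such that $|\operatorname{val}_I(B_v)|<j$.

*Step 1: Fixing the small variables.* We define a system $J$ on the small variables, with domains $\operatorname{val}_I(B_v)$. It has one constraint for each tree $F$ over $I$ that has rank at most $q$ and contains a small node. This constraint is imposed on the labels of all small nodes of $F$. Its relation is the projection of the solution set of $F$ to these nodes.

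Given a tree over $J$, replace every link by its tree $F$, and attach $B_v$ at every original node with label $v$. This gives a tree over $I$ with the same set of root values. By Lemma 4, rank at most $p$ becomes rank at most $p(q+2)+2$. Hence $J$ is $p$-consistent, and by assumption it has a solution.

Apply Lemma 5(i) to $J$, and expand the resulting trees in the same way. We obtain a solution $\sigma$ of $J$ and, for every small $v$, a tree $S_v$ over $I$ with root label $v$ such that
$$\sigma_v=\min\operatorname{val}_I(S_v). \tag{6}$$
No bound on the rank of $S_v$ is needed.

Let $I^\sigma$ arise from $I$ by giving each small $v$ the domain $\{\sigma_v\}$. This system is $q$-consistent. Indeed, a tree of rank at most $q$ with a small node is solvable because $\sigma$ satisfies the corresponding constraint of $J$. One without small nodes is solvable because $I$ is $q$-consistent.

*Step 2: The system $I'$.* For every variable $v$, let $L_v$ be the intersection of the sets $\operatorname{val}_{I^\sigma}(F)$ over all trees $F$ with root label $v$ and rank at most $N_0$. Fix finitely many of these trees that already have intersection $L_v$. Let $I'$ have the domains $L_v$ and the constraints of $I$. The systems $I$, $I^\sigma$ and $I'$ differ only in their domains, so they have the same trees.

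For a tree $T$, let $T^+$ arise by attaching, at every node, the trees just fixed for its label. Then
$$\operatorname{val}_{I'}(T)=\operatorname{val}_{I^\sigma}(T^+). \tag{7}$$
If $T$ has rank at most $k$, then $T^+$ has rank at most $k+N_0=q$. So $I'$ is $k$-consistent.

*Step 3: No new gaps arise.* Let $(a,c)$ be a gap of $I'$, witnessed by a tree $T$ with root label $v$. Then $a\in L_v\subseteq P_v$, and $c=\min\operatorname{val}_{I^\sigma}(T^+)$ by (7). Let $T^{++}$ arise from $T^+$ by attaching $S_w$ at each of its small nodes, where $w$ is the label of the node.

By (6), every solution of $T^+$ over $I^\sigma$ extends to a solution of $T^{++}$ over $I$. Consider the least solution of $T^{++}$ over $I$. At a small node of $T^+$ with label $w$, its value is at most $\sigma_w$ by comparison with such an extension, and at least $\sigma_w$ by (6). So it restricts to a solution of $T^+$ over $I^\sigma$. It follows that $\min\operatorname{val}_I(T^{++})=c$, and thus $(a,c)\in G(I)$.

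*Step 4: One gap disappears.* Take $N$, $g$ and $(b^*,c^*)$ from Lemma 7 for $I$. Suppose that $(b^*,c^*)$ is also a gap of $I'$, witnessed by a tree $T$ with root label $v$. Then $L_v$ contains both $b^*$ and $c^*$, so $v$ is large. Let $y$ be a solution of $T^+$ over $I^\sigma$ with root value $c^*$.

Let $T^\circ$ arise from $T^+$ by deleting all links that hang from small nodes, together with everything below them. Let $Z$ be the set of small nodes of $T^\circ$. Call $Y\subseteq Z$ *good* if $T^\circ$ has a solution over $I$ that has root value $b^*$ and agrees with $y$ on $Y$.

First we show that every $Y$ with $|Y|<N$ is good. Let $F$ consist of the root and of all links on the paths from the root to $Y$, with all their nodes. Give the paths the numbers $|Y|+1,\dots,2$. Give every node on a path the largest number of a path through it, and give all other nodes the number 1. This shows that $F$ has rank at most $|Y|+1\le N_0$.

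Since $b^*\in L_v$, the tree $F$ has a solution over $I^\sigma$ with root value $b^*$. It agrees with $y$ on $Y$, because both follow $\sigma$ there. Now add the other links of $T^\circ$ from the top down. Each hangs from a large node, so the solution extends to it within the domains of $I$. Hence $Y$ is good.

Next we show that $Z$ is good. Otherwise take an inclusion-minimal set $Y$ that is not good. It contains $N$ distinct nodes $\nu_1,\dots,\nu_N$. Let $z^i$ be a solution witnessing that $Y\setminus\{\nu_i\}$ is good. Restricting $y$ to $T^\circ$, put
$$z=g(y;\ z^1\wedge y,\dots,z^N\wedge y).$$
This is a solution of $T^\circ$ over $I$. Its root value is $b^*$ by (1).

At a node of $Y$ with label $w$, all arguments of $g$ equal $\sigma_w$, with at most one exception after the semicolon. An exceptional value $a$ satisfies $a\in P_w$ and $a<\sigma_w$. By (6), the pair $(a,\sigma_w)$ is then a gap of $I$. So (2) and idempotence show that $z$ has the value $\sigma_w$ at this node. Thus $Y$ is good, a contradiction.

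Finally, take a solution witnessing that $Z$ is good, and complete it by $y$ on the deleted part of $T^+$. This is a solution of $T^+$ over $I^\sigma$ with root value $b^*<c^*$. By (7), it contradicts $c^*=\min\operatorname{val}_{I'}(T)$. □

**Proof of Theorem 3.** By induction on $j$, we find $p_j$ such that every $p_j$-consistent system with domains of size at most $j$ has a solution. We may take $p_0=1$, since a 1-consistent system has no empty domain. For $j\ge1$ put
$$k_0=2,\qquad k_{i+1}=p_{j-1}(k_i+N_0+2)+2 .$$

We claim that every $k_i$-consistent system with domains of size at most $j$ and at most $i$ gaps has a solution. Without gaps this is Lemma 5(ii). Otherwise Lemma 8 yields a $k_{i-1}$-consistent system $I'$ with at most $i-1$ gaps. By induction on $i$ it has a solution, which also solves the original system. Hence we can take $p_j=k_{|D|^2}$ and $K=p_{|D|}$. □

**Proof of Theorem 1(a).** Let $\mathcal C$ consist of the idempotent polymorphisms of $\Gamma$, and regard an infeasible instance as a system in which all domains are $D$. By Theorem 3 there is an unsolvable tree of rank at most $K$ over it. This tree is itself an infeasible instance, and its labeling is a homomorphism to the given one.

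Let $\kappa\ge1$ bound the arities in $\Gamma$. A tree of rank $r$ has a path decomposition with bags of size at most $r\kappa$. To see this, follow the path formed by the nodes with number $r$. At each of its nodes, process the hanging links one at a time, leaving the link that continues the path until last. Keep the nodes of the current link in the bag while running through the decompositions of the subtrees at its nodes off the path. These subtrees have rank less than $r$.

So $\Gamma$ has bounded pathwidth duality, and CSP($\Gamma$) is in NL by [7]. □

## 3. Negative results

We now show that a failure of (S) yields a Horn clause. In this section $\mathcal C$ is the set of idempotent polymorphisms of $\Gamma$, and it contains $\wedge$.

**Lemma 9.** *If (S) fails, then there are $a<c$ and a closed relation $W\subseteq D^3$ such that*

(i) *$W$ contains every triple in $\{a,c\}^3$ other than $(c,c,a)$;*

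(ii) *if $(x,y,z)\in W$, $x\ge c$ and $y\ge c$, then $z\ge c$.*

**Proof.** Choose a pair $a<c$ that violates (S) and for which $\langle c,a\rangle$ has minimum size. If $b=s(c,a)<c$, then the pair $b<c$ violates (S) too, since an operation $t$ for it would give the operation $t(x,s(x,y),s(x,z))$ for $a<c$. By minimality,
$$a\in\langle c,b\rangle\quad\text{for all } b\in\langle c,a\rangle \text{ with } b<c. \tag{8}$$

Consider the closed relation
$$R=\{(t(c,a,c),\ t(c,c,a),\ t(c,a,a)) : t\in\mathcal C\text{ ternary}\}.$$
It is symmetric in its first two coordinates. The three projections and the operation $y\wedge z$ show that it contains $(c,c,c)$, $(a,c,a)$, $(c,a,a)$ and $(a,a,a)$. It also has property (ii), since otherwise some $x\wedge t(x,y,z)$ would satisfy (S) for $a<c$.

We next find a closed binary relation $E$ that contains $(a,a)$, $(a,c)$ and $(c,c)$, and such that $(e,e')\in E$ and $e\ge c$ imply $e'\ge c$.

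Suppose first that every $(x,y,z)\in R$ with $z\ge c$ has $x\ge c$. Then take $E=\{(z,x):(x,y,z)\in R\text{ for some }y\}$.

Otherwise $R$ contains a triple $(x,y,z)$ with $z\ge c$ and $x\not\ge c$. Its meet with $(y,x,z)$ and $(c,c,c)$ is a triple $(b,b,c)\in R$ with $b<c$ and $b\in\langle c,a\rangle$. By (8) there is $s\in\mathcal C$ with $s(c,b)=a$. Applying $s$ to $(c,c,c)$ and $(b,b,c)$ gives $(a,a,c)\in R$. Now take $E=\{(x,z):(x,x,z)\in R\}$.

In both cases, let $W$ consist of the triples $(x,y,z)$ such that $(x,y,e)\in R$ and $(e,z)\in E$ for some $e$. □

**Proof of Theorem 1(b).** The problem is in P because it has a semilattice polymorphism [14]. For hardness we reduce from the P-complete satisfiability problem for Horn formulae with clauses of the forms $x$, $\neg x$ and $x\wedge y\to z$. Translate these clauses into
$$x\in\{c\},\qquad x\in\{a\},\qquad (x,y,z)\in W .$$
A satisfying assignment gives a solution by Lemma 9(i), with $c$ for true and $a$ for false. Conversely, a solution gives a satisfying assignment by Lemma 9(ii), if the values $\ge c$ are read as true.

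The three relations are preserved by all idempotent polymorphisms. They are therefore definable from $\Gamma$ and the singletons by conjunction, equality and existential quantification [11]. For a core $\Gamma$, the problem obtained by adding finitely many such relations reduces to CSP($\Gamma$) in logarithmic space [4,17]. □

For the last assertion of Theorem 1, let $\Gamma$ be min-closed. Restrict its relations to the image of a unary polymorphism with smallest image. This gives a core with the same feasible instances. The core is still min-closed, because $\min$ returns one of its arguments. Parts (a) and (b) apply to it, and the proof of Theorem 1 is complete.

The trees of Theorem 3 are allowed to visit a variable many times. The following example shows that this is necessary.

**Example 10.** Let $D=\{0,1,2\}$ and $R=\{(0,0,0),(1,0,1),(1,1,2),(2,2,2)\}$. The language with the relations $R$, $\{1\}$ and $\{0,2\}$ is preserved by $\min$ and $\max$. It satisfies (S) with $t=\min(x,\max(y,z))$.

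Take a complete binary tree, and impose $R$ on every inner node and its two children. Restrict the root to $\{1\}$ and the leaves to $\{0,2\}$. The value 1 must descend to a leaf, so the instance is infeasible. Deleting any one constraint makes it feasible. Hence minimal infeasible subinstances can be trees of arbitrarily large rank.

## 4. Application: logarithmic space

The problems in Theorem 1(a) can be divided further with the help of known results. A core is *$n$-permutable* if it has idempotent ternary polymorphisms $p_0,\dots,p_n$ with
$$p_0(x,y,z)=x,\qquad p_n(x,y,z)=z,\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\quad(0\le i<n).$$
We use the following facts about a core $\Gamma$.

- If $\Gamma$ is $n$-permutable for some $n$ and infeasibility is definable in linear Datalog, then CSP($\Gamma$) is in L (Kazda [16]).
- If $\Gamma$ is not $n$-permutable for any $n$, then CSP($\Gamma$) is NL-hard (Larose and Tesson [17], together with Theorem 9.14 of Hobby and McKenzie [13]).
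- If CSP($\Gamma$) is not first-order definable, then it is L-hard under first-order reductions [17].

Theorem 1 supplies the linear Datalog program that Kazda's theorem requires. This gives a complete classification.

**Corollary 11.** *Let $\Gamma$ be a core with a semilattice polymorphism, for instance the core of a min-closed language.*

(i) *If (S) fails, then CSP($\Gamma$) is P-complete.*

(ii) *If (S) holds and $\Gamma$ is not $n$-permutable for any $n$, then CSP($\Gamma$) is NL-complete.*

(iii) *If (S) holds and $\Gamma$ is $n$-permutable for some $n$, then CSP($\Gamma$) is first-order definable or L-complete.*

Condition (S) can be tested in polynomial time from the tables of $\Gamma$ and $\wedge$. For a pair $a<c$, introduce one variable for each entry of the table of $t$. Impose the constraints saying that $t$ is an idempotent polymorphism with $t(c,a,c)=t(c,c,a)=c$. This instance has polynomial size and is preserved by $\wedge$. The first projection solves it, and arc consistency finds its least solution. The pair satisfies (S) exactly if this least solution has $t(c,a,a)<c$.

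## 5. Application: graph homomorphisms

For a fixed directed graph $H$, the *$H$-coloring problem* asks whether a given directed graph has a homomorphism to $H$. In the *list* version, every input vertex also comes with a set of permitted images. An *$\underline{X}$-numbering* of $H$ is a total order of its vertices under which the arc relation is min-closed.

Gutjahr, Welzl and Woeginger [12] proved that such a numbering makes $H$-coloring polynomially solvable, and [18] gives a simpler algorithm. Since every unary relation is min-closed, Corollary 11 applies to both versions of the problem.

**Corollary 12.** *Let $H$ be a fixed directed graph with an $\underline{X}$-numbering. Then $H$-coloring is first-order definable, L-complete, NL-complete or P-complete. The same is true of list $H$-coloring.*

Given $H$ and its numbering, one can decide in polynomial time whether (S) holds for the core of $H$. Every induced subgraph inherits the numbering. So the core is found by repeatedly deleting a vertex $v$ for which arc consistency finds a homomorphism from $H$ to $H-v$. The test of Section 4 then applies.

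## 6. Application: monotone constraints given by oracles

The monotone problems of Woeginger [18] have a domain $P_v$ for each variable and constraints $f(x_1,\dots,x_n)\le x_i$. Here $f$ is a monotone function with values in $D\cup\{\pm\infty\}$ that is accessed through an oracle. His algorithm may need one round of evaluations for each of the $\sum_v|P_v|$ values. Since Theorem 3 does not restrict arities, it gives a constant bound under (S).

**Corollary 13.** *Fix a finite totally ordered set $D$, and a set $\mathcal C$ as in Section 2 with $\wedge=\min$. Consider monotone instances in which every domain and the solution set of every constraint are closed under $\mathcal C$. Their feasibility can be decided in polynomial time with a constant number of rounds of oracle queries, where the queries within each round are nonadaptive.*

**Proof.** One can test with $|D|$ nonadaptive queries whether $f(x)\le x_i$ has a solution in a given product of sets. It suffices to try each value of $x_i$, with all other variables at their least values.

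Put $P_v^0=P_v$. In round $r$, test every constraint with one or two of its variables fixed to values from their domains, in all possible ways, and with every other variable $w$ restricted to $P_w^{r-1}$. Let $B_v$ be the set of values in $P_v$ that pass all tests in which only $v$ is fixed.

Build a directed graph on the pairs $(v,A)$ with $A\subseteq P_v$. For every constraint and every two distinct variables $w,v$ in it, draw an arc from $(w,A)$ to $(v,A')$. Here $A'$ consists of the values in $B_v$ that pass the test together with some value of $w$ in $A$. Let $P_v^r$ be the intersection of all $A$ such that $(v,A)$ is reachable from some pair $(w,B_w)$.

Every solution has its values in the sets $P^r_v$. Moreover, $P_v^r\subseteq\operatorname{val}_I(T)$ for every tree $T$ of rank at most $r$ with root label $v$. This follows by induction on $r$. Indeed, the subtrees off the path of nodes with number $r$ admit all values in the sets $P^{r-1}_w$. Following that path upward traces a walk in the directed graph, ending at a pair $(v,A)$ with $A\subseteq\operatorname{val}_I(T)$.

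By Theorem 3, the instance is therefore feasible if and only if all sets $P_v^K$ are nonempty. □
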